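# Random Consensus Robust PCA by the Product Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the exact recovery theorem for R2PCA, the robust PCA algorithm of Pimentel-Alarcón and Nowak. The hard step of that theorem is to show that certain coordinate projections determine a generic subspace. We prove this step by differentiating a linear dependence once. The argument needs no matching theorem, no auxiliary subspace and no block elimination. We obtain the theorem at full strength: for every admissible choice of projections, for adversarially located errors, and with the original bound on the number of iterations.

## 1 Introduction

Data matrices are often low-rank except for a few entries that are badly wrong. Separating the low-rank part from these errors is known as robust principal component analysis. The best known guarantees use convex programs and require incoherence [1, 2]. Pimentel-Alarcón and Nowak [3] proposed an alternative, R2PCA, modeled on random sample consensus [4]. It reads coordinate projections of the unknown subspace off small error-free blocks, and then assembles them. They showed that for generic data with sparse errors, the output is exact with probability 1.

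Their theorem rests on three facts: rank tests recognize error-free blocks, such blocks are found quickly, and the projections determine the subspace. The first is asserted in [3], and the second is proved there. The third, which we call the *stitching lemma*, contains the difficulty. It is imported from [5], where it is proved through four lemmas, using successive block decompositions of a minimally dependent matrix and an echelon-form chart of the Grassmannian.

Versions of the stitching lemma are older. They appear in Crapo's geometry of circuits [6], in Whiteley's scene analysis [7], and in the work of Sturmfels and Zelevinsky on maximal minors [8] (see Tsakiris [9] for the translation). It is also related to Lovász's formula for generic sections of flats [10, 11]. The shortest earlier route that we know goes through matchings. One applies Hall's marriage theorem to show that a generic matrix with the prescribed zero pattern has no vanishing maximal minor. One then takes its kernel as an auxiliary subspace, shows that this subspace is in general position, and identifies the normals of its projections. This produces one subspace for which the lemma holds, and the generic case follows. The recent proof of Whiteley's theorem by Dewar, Liwski, Lundqvist and Mohammadi [12] also uses Hall's theorem.

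Our contribution is a complete proof of the recovery theorem in which Hall's theorem and the construction of the auxiliary subspace are both replaced by one line of calculus, equation (2) below. The idea is that a generic dependence among the normals of the projections is an identity between rational functions, so it can be differentiated. The derivative yields further dependences among the same normals. A minimally dependent family has only one, up to scale, and this forces the family to live on too few coordinates.

Several ingredients are borrowed. Counting the rows of a minimally dependent family is the strategy of [5]. Giving each projection its own coefficient vector is standard in scene analysis [7]. First-order perturbation at a generic point is a classical device, used for instance by Flanders [13] for spaces of matrices and by Connelly [14] in rigidity theory. Our iteration count is that of [3], with shorter arithmetic. The part we believe to be new is the derivation of the stitching lemma from (2).

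## 2 Model and Main Results

Let $1\le r<\min(d,n)$. The data is a $d\times n$ matrix

$$\mathbf M=\mathbf L+\mathbf S,$$

where the columns of $\mathbf L$ span an $r$-dimensional subspace $U\subset\mathbb R^d$. We call the nonzero entries of $\mathbf S$ *errors*. The assumptions of [3] are as follows.

**(A1)** $U$ has a density with respect to the uniform measure on the Grassmannian $\mathrm{Gr}(r,\mathbb R^d)$.

**(A2)** Given $U$, the columns of $\mathbf L$ are independent, with densities with respect to Lebesgue measure on $U$.

**(A3)** Given $\mathbf L$ and the locations of the errors, their values are independent, with densities with respect to Lebesgue measure.

**(A4)** For some $\alpha\ge1$, each row has at most $\frac{n-r}{2(r+1)^{\alpha}}$ errors, and each column has at most $\frac{d-r}{2(r+1)^{\alpha-1}}$.

We use **A1**–**A3** only to avoid the zeros of finitely many polynomials, and **A4** only to find error-free samples. The next statement is Theorem 1 of [3]. It concerns Algorithm 1 below, run with any admissible input $\mathbf\Omega$. We prove it in Appendix A.

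**Theorem 1.** *Under* **A1**–**A4**, *with probability $1$,* R2PCA *terminates and its output satisfies $\operatorname{span}\{\hat{\mathbf U}\}=U$, $\hat{\mathbf L}=\mathbf L$ and $\hat{\mathbf S}=\mathbf S$. Its expected number of iterations is at most*

$$(d+n-r)\,2^{(r+1)^{2-\alpha}}.$$

## 3 Algorithm

For $\omega\subset\{1,\dots,d\}$, the subscript $\omega$ restricts a vector, matrix or subspace to the rows in $\omega$. R2PCA takes as input a binary $d\times(d-r)$ matrix $\mathbf\Omega$. Its columns have supports $\omega_1,\dots,\omega_{d-r}$, each of size $r+1$, which must satisfy:

**(i)** For every $\eta\ge1$, any $\eta$ of the sets $\omega_i$ together cover at least $\eta+r$ rows.

In the algorithm, all draws are uniform and independent, and an *iteration* is one draw.

> **Algorithm 1: R2PCA [3]**
>
> **Input:** $\mathbf M$, $r$, and $\mathbf\Omega$ satisfying (i).
>
> **Part 1.** For each $i$, draw sets of $r+1$ columns of $\mathbf M_{\omega_i}$ until the resulting square block has rank $r$. Take a nonzero vector orthogonal to the columns of this block, and pad it with zeros outside $\omega_i$. Let $\hat{\mathbf U}$ be a basis of the orthogonal complement of these $d-r$ vectors.
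>
> **Part 2.** For each column $\mathbf m$ of $\mathbf M$, draw sets $\omega$ of $r+1$ rows until $\mathbf m_\omega\in\operatorname{span}\{\hat{\mathbf U}_\omega\}$. Solve $\hat{\mathbf U}_\omega\hat{\boldsymbol\theta}=\mathbf m_\omega$, and take $\hat{\mathbf U}\hat{\boldsymbol\theta}$ as the corresponding column of $\hat{\mathbf L}$.
>
> **Output:** $\hat{\mathbf U}$, $\hat{\mathbf L}$, and $\hat{\mathbf S}=\mathbf M-\hat{\mathbf L}$.

Part 1 aims to find the normal of each hyperplane $U_{\omega_i}\subset\mathbb R^{r+1}$. Let $\mathbf a_i\in\mathbb R^d$ be this normal, padded with zeros, and let $\mathbf A=[\mathbf a_1\ \cdots\ \mathbf a_{d-r}]$. The stitching lemma says that these normals determine $U$. It is also proved in Appendix A.

**Lemma 1.** *Under* **A1** *and* (i), *$\ker\mathbf A^{\mathsf T}=U$ with probability $1$.*

## 4 More about the Assumptions

Subject to **A4**, the locations of the errors are arbitrary. In particular, they may be chosen by an adversary who knows $\mathbf L$ and $\mathbf\Omega$.

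The conditioning in **A3** spells out what it means in [3] for the errors to be drawn independently. It would not suffice for them to be independent only of each other. For example, take $r=\alpha=1$, $d\ge3$ and $n\ge9$, and let the first row of $\mathbf L$ have independent standard Gaussian entries. Corrupt two of these entries by doubling them. The two errors are independent Gaussians, and **A4** holds. Yet a $2\times2$ block containing both has rank $1$, and gives the wrong normal.

## 5 Conclusions

The guarantee for R2PCA follows from linear algebra, the product rule, Bernoulli's inequality, and the fact that the zero set of a nonzero polynomial has measure zero. Although condition (i) resembles the hypothesis of a matching theorem, no matching is needed. The condition enters only once, to contradict a dimension count.

## A Proof of Theorem 1

**Genericity.** The span of a standard Gaussian $d\times r$ matrix is uniform on the Grassmannian. Using fresh randomness, draw a basis $\mathbf X$ of $U$ from this Gaussian law conditioned on spanning $U$, and write $\mathbf L=\mathbf X\mathbf\Theta$. Then $\mathbf X$ has a density by **A1**, and so $(\mathbf X,\mathbf\Theta)$ has one by **A2**.

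Now condition on the locations of the errors. There are finitely many possibilities, and conditioning on an event of positive probability preserves absolute continuity. By **A3**, the entries of $\mathbf X$, the entries of $\mathbf\Theta$ and the errors then have a joint density. Hence *any nonzero polynomial in these variables is nonzero with probability $1$.*

**The tests.** Each $r\times r$ minor of $[\mathbf X\ \ \mathbf L]=\mathbf X[\mathbf I\ \ \mathbf\Theta]$ is, up to sign, a minor of $\mathbf X$ times a possibly empty minor of $\mathbf\Theta$. It is therefore a nonzero polynomial, and we may assume that none of these minors vanishes.

Call a submatrix of $[\mathbf X\ \ \mathbf M]$ *clean* if it contains no error. With probability 1,

$$\text{an $(r+1)\times(r+1)$ submatrix of $[\mathbf X\ \ \mathbf M]$ is singular if and only if it is clean.}\tag{1}$$

Indeed, a clean one is singular because $[\mathbf X\ \ \mathbf L]$ has rank $r$. If the submatrix contains an error $s$, set all other errors to zero in its determinant. What remains is $\pm s$ times an $r\times r$ minor of $[\mathbf X\ \ \mathbf L]$. So the determinant is a nonzero polynomial.

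**Stitching (proof of Lemma 1).** Scale the normals so that $\mathbf a_i^{\mathsf T}\mathbf y=\det[\mathbf X_{\omega_i}\ \ \mathbf y_{\omega_i}]$ for all $\mathbf y$. Their entries are then polynomials in $\mathbf X$. Treat the entries $x_{jk}$ of $\mathbf X$ as indeterminates, and work over the field $\mathbb K$ of real rational functions in them. It suffices to show that the $\mathbf a_i$ are independent over $\mathbb K$. For then some maximal minor of $\mathbf A$ is a nonzero polynomial, so with probability 1 the space $\ker\mathbf A^{\mathsf T}\supseteq U$ has dimension $r$.

Suppose instead that, after relabeling, $\mathbf a_1,\dots,\mathbf a_\eta$ is a minimally dependent family. It has a unique dependence up to scale, with no zero coefficient. Rescale the vectors over $\mathbb K$ so that this dependence reads

$$\mathbf a_1+\dots+\mathbf a_\eta=\mathbf 0.$$

Discard the rows outside $\omega_1\cup\dots\cup\omega_\eta$ from these vectors and from $\mathbf X$. By (i), $m\ge\eta+r$ rows remain.

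Let $\mathbf y\in\mathbb K^m$ satisfy $\mathbf a_i^{\mathsf T}\mathbf y=0$ for all $i\le\eta$. Since $\mathbf X_{\omega_i}$ has rank $r$, this says that $\mathbf y$ agrees on $\omega_i$ with $\mathbf X\boldsymbol\theta_i$, for some $\boldsymbol\theta_i\in\mathbb K^r$.

Let $\partial=\partial/\partial x_{jk}$. The product rule applied to $\mathbf X^{\mathsf T}\mathbf a_i=\mathbf 0$ gives $\mathbf X^{\mathsf T}\partial\mathbf a_i=-a_{ij}\mathbf e_k$, where $a_{ij}$ is the $j$th entry of $\mathbf a_i$ and $\mathbf e_k$ is the $k$th canonical vector. Since $\partial\mathbf a_i$ vanishes outside $\omega_i$,

$$0=\mathbf y^{\mathsf T}\,\partial\sum_{i=1}^\eta\mathbf a_i=\sum_{i=1}^\eta\boldsymbol\theta_i^{\mathsf T}\mathbf X^{\mathsf T}\partial\mathbf a_i=-\sum_{i=1}^\eta\theta_{ik}\,a_{ij}.\tag{2}$$

This holds for all $j$ and $k$, so $\sum_i\theta_{ik}\mathbf a_i=\mathbf 0$ for each $k$. By uniqueness of the dependence, $\theta_{ik}$ does not depend on $i$. Hence $\mathbf y=\mathbf X\boldsymbol\theta_1$.

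The space of all such $\mathbf y$ thus has dimension at most $r$. But $\mathbf a_1,\dots,\mathbf a_\eta$ have rank $\eta-1$, so its dimension is $m-\eta+1\ge r+1$. This contradiction proves Lemma 1.

**Recovery.** By (1), Part 1 rejects every block that is not clean. A clean block has its columns in $U_{\omega_i}$ and has a nonzero $r\times r$ minor. So it is accepted, and it spans $U_{\omega_i}$. Part 1 therefore finds each $\mathbf a_i$ up to scale, and Lemma 1 gives $\operatorname{span}\{\hat{\mathbf U}\}=U$.

Part 2 then accepts $\omega$ exactly when $[\mathbf X_\omega\ \ \mathbf m_\omega]$ is singular, which by (1) means that $\mathbf m_\omega$ is clean. In that case $\hat{\mathbf U}\hat{\boldsymbol\theta}$ and the true column of $\mathbf L$ are two vectors of $U$ that agree on $\omega$. They are equal, because $\mathbf X_\omega$ has rank $r$. So on termination, $\hat{\mathbf L}=\mathbf L$ and $\hat{\mathbf S}=\mathbf S$.

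**Iterations.** Fix data for which the above holds, and let $t=(r+1)^{\alpha-1}\ge1$. Each of the $(d-r)+n$ loops draws $r+1$ out of $N$ items until all those drawn are clean. The items are the $N=n$ columns of $\mathbf M_{\omega_i}$ in Part 1, and the $N=d$ entries of $\mathbf m$ in Part 2. In both cases **A4** bounds the number $b$ of corrupted items by $(N-r)/(2t)$; in Part 1, add the bounds for the $r+1$ rows in $\omega_i$. So each draw succeeds with probability

$$\prod_{k=0}^{r}\Big(1-\frac{b}{N-k}\Big)\ \ge\ \Big(1-\frac1{2t}\Big)^{r+1}\ \ge\ 2^{-(r+1)/t}\ =\ 2^{-(r+1)^{2-\alpha}},$$

where we used Bernoulli's inequality $(1-\frac1{2t})^t\ge\frac12$. Each loop therefore ends with probability 1, after at most $2^{(r+1)^{2-\alpha}}$ draws in expectation. Summing over the $d+n-r$ loops completes the proof. $\square$
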